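# From Average to Conditional Random-X Error: A Sharp Distribution-Free Deviation Bound for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset and Tibshirani proved that least squares has nonnegative excess bias and excess variance when it predicts at new covariate values, whatever the covariate distribution. Mourtada raised the resulting lower bound on the prediction variance from $\sigma^2p/n$ to $\sigma^2p/(n-p+1)$. Both results average over the training design, and this average can be infinite or dominated by rare designs. We prove the corresponding bound for the design actually drawn. For all $n\ge p$, with probability at least $1-6e^{-ct}$, the conditional prediction variance is at least
$$\frac{\sigma^2p}{n-p+1}\Big(1-\frac tp-\frac t{n-p+1}\Big),$$
where $c>0$ is an absolute constant. The covariates need only have finite second moments and give a design of full rank. In the proportional regime the deviation has order $1/n$, although general concentration bounds for independent rows only reach $n^{-1/2}$. For $p\le n/2$ we show that the bound is optimal up to constants. We also prove a determinantal inequality with explicit constants that implies both earlier variance bounds.

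## 1 Introduction

A regression model is usually fitted once and then used at covariate values it has not seen. Criteria such as Mallows' Cp instead measure error at the training covariates. Rosset and Tibshirani (2017) call these the Random-X and Same-X settings, and split the difference in expected error into an excess bias $B^+$ and an excess variance $V^+$. Their Theorem 1 says that both are nonnegative for least squares. Two questions follow.

(i) How large must the excess variance be?

(ii) Is it present for the design at hand, or only on average over designs?

The second question matters because a few nearly singular designs can make the average arbitrarily large. Our main result, Theorem 1, answers both questions without restricting the shape of the covariate distribution, the noise distribution or the regression function.

### 1.1 Notation and assumptions

The pairs $(x_i,y_i)$, $i=0,\dots,n$, are i.i.d., and index $0$ is the test point. We have $y_i=f(x_i)+\epsilon_i$, where $\epsilon_i$ is independent of $x_i$ with mean zero and variance $\sigma^2$. The covariates have law $Q$ on $\mathbb R^p$, with $p\le n$. We assume that $\Sigma=\mathbb E\,xx^T$ and $\mathbb Ef(x)^2$ are finite, and that the training matrix $X\in\mathbb R^{n\times p}$ has full column rank almost surely. The last condition means that any $p$ draws from $Q$ are almost surely linearly independent. Write $\hat f_n$ for the least squares fit, and set
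$$T=\mathrm{tr}\big(\Sigma(X^TX)^{-1}\big),\qquad m=n-p+1,\qquad \mu=\frac pm,\qquad r=\frac{pm}{n+1}.$$
Thus $1/r=1/p+1/m$. The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute.

### 1.2 Related work

The inequality $V^+\ge0$ is equivalent to $\mathbb ET\ge p/n$, and Rosset and Tibshirani derive it from Groves and Rothenberg (1969). The closest later work is Mourtada (2022), who proved $\mathbb ET\ge\mu$ for every $Q$. This is near the normal value $p/(n-p-1)$. Holzmüller (2020) gives related bounds that also cover $p>n$. Our starting point is Mourtada's idea of adjoining the test point to the sample and using exchangeability of the leverages.

Less is known about the distribution of $T$. El Hanchi, Maddison and Erdogdu (2024, Lemma 8) show that its $\alpha$-quantile is at least $\alpha p/n$ for every $Q$. For arbitrary independent rows, spectral averages of functions of bounded variation concentrate at scale $n^{-1/2}$ when $p\asymp n$ (Guntuboyina and Leeb, 2009). Finer results need more structure, such as independent entries (Bai and Silverstein, 2004) or concentration of quadratic forms (Ma and Misiakiewicz, 2026). We obtain the scale $1/n$ for the lower tail of $T$ with no such structure.

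Two other borrowed ideas enter the main proof. We bound the derivative of a moment generating function through exchangeability, as in Chatterjee (2007). We also represent a squared conditional mean by two test points, as in the leave-one-out analysis of Rogers and Wagner (1978).

## 2 Decomposing the conditional prediction error

Following Breiman and Spector (1992), consider
$$\mathrm{ErrR}(X)=\mathbb E\big[(y_0-\hat f_n(x_0))^2\mid X\big].$$
The Same-X error is $\mathrm{ErrS}=\sigma^2+B+\sigma^2p/n$, where $B=\mathbb E\min_\beta\|f(X)-X\beta\|^2/n$. With $\beta_X=(X^TX)^{-1}X^Tf(X)$, the conditional bias-variance decomposition gives
$$\mathrm{ErrR}(X)-\mathrm{ErrS}=\underbrace{\mathbb E_{x_0}\big(f(x_0)-x_0^T\beta_X\big)^2-B}_{B^+(X)}+\underbrace{\sigma^2(T-p/n)}_{V^+(X)}.$$
The means of these two terms are $B^+$ and $V^+$.

Since $B\le\min_\beta\mathbb E(f(x)-x^T\beta)^2$, we have $B^+(X)\ge0$ for every $X$. The variance term has no such pointwise sign, and the rest of the paper concerns its lower tail.

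## 3 Conditional excess variance for least squares regression

### 3.1 A deviation bound for arbitrary covariates

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge p$, all $Q$ as in Section 1.1 and all $t\ge0$,*
$$\mathbb P\big(T\le\mu(1-t/r)\big)\le6e^{-ct}.$$

The proof compares two effects. Unequal influences of the observations make $T$ fluctuate, while unequal leverages push it upward. We show that the second effect controls the first, even after exponential tilting.

*Proof.* Put $\nu=m/(n+1)$, $\gamma=1-\nu$ and $\psi(u)=(u-\nu)/(u+\nu)$.

*Step 1: A bounded substitute for $T$.* For an i.i.d. sample $A=A_N=(x_1,\dots,x_N)$ with $N\ge n$, let $G=(\sum_ix_ix_i^T)^{-1}$ and
$$U(A)=-2m\,\mathbb E_x\,\psi\Big(\frac1{1+x^TGx}\Big),$$
where $x\sim Q$ is a fresh draw. Then $|U|\le2m$, and deleting an observation cannot decrease $U$.

The function $s\mapsto\psi(1/(1+s))$ is convex, and $\nu(1+\mu)=1$. On the event $T\le\mu$, Jensen's inequality therefore gives
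$$U(A_n)\le-2m\,\frac{\nu(\mu-T)}{1+\nu(1+T)}\le-r(1-T/\mu).$$
By Markov's inequality, it suffices to find an absolute $\theta>0$ such that
$$\mathbb Ee^{-\theta U(A_n)}\le2e.\tag{1}$$

*Step 2: Leverages, correlations and influences.* Write $N=n+\ell$. For $\ell\ge1$, let $R$ be the residual projection, with entries $R_{ij}=1\{i=j\}-x_i^TGx_j$. Define
$$u_i=R_{ii}>0,\qquad\psi_i=\psi(u_i),\qquad\rho_{ij}=\frac{R_{ij}}{\sqrt{u_iu_j}},\qquad D_i=U(A\setminus i)-U(A)\ge0.$$
Throughout the proof, the indices $i,j,k$ in any one term are distinct. Since $R^2=R$,
$$\sum_iu_i\rho_{ij}^2=1-u_j,\qquad\sum_iu_i\rho_{ij}\rho_{ik}=(1-u_j-u_k)\rho_{jk}.\tag{2}$$
By the Sherman–Morrison formula, $u_i=1/(1+x_i^TG(A\setminus i)x_i)$, and deleting $k$ replaces $R$ by the Schur complement of $R_{kk}$.

Set
$$\mathcal V=\sum_i(u_i+\nu)\psi_i^2,\qquad\mathcal C=\sum_{i,j}u_iu_j\rho_{ij}^4,\qquad\mathcal D=\nu\sum_i(D_i-\gamma)^2.$$
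By convention all three vanish when $\ell=0$, and $\mathcal C$ also vanishes when $\ell=1$. From $2\nu\psi(u)=u-\nu-(u+\nu)\psi(u)^2$ and $\sum_i u_i=N-p$, we get
$$2\nu\sum_i\psi_i=\gamma(\ell-1)-\mathcal V.\tag{3}$$

*Step 3: Reduction to three inequalities.* Make $\ell$ random and independent of the observations, with $\mathbb P(\ell=a)=2^{-a-1}$ for $a\ge0$. For $0\le\theta\le1/8$, write
$$\langle Z\rangle=\frac{\mathbb E[Ze^{-\theta U}]}{\mathbb Ee^{-\theta U}},\qquad\mathcal W=\mathcal V+\mathcal C+\theta^2\mathcal D+\ell+1.$$
We shall prove, with constants independent of $\theta$, that
$$\langle U\rangle\ge c\langle\mathcal V\rangle-C\langle\theta^2\mathcal D+\ell+1\rangle,\tag{4}$$
$$\langle\mathcal C\rangle\lesssim\Big\langle\mathcal V+\theta^2\mathcal D+\ell+1+\sqrt{\mathcal V(\mathcal C+\mathcal D)}\Big\rangle,\tag{5}$$
$$\langle\mathcal D\rangle\lesssim\langle\mathcal W\rangle.\tag{6}$$

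For $\ell\ge m$, each of $|U|,\mathcal V,\mathcal C,\mathcal D$ is $O(\ell^3)$. The tilted probability of such a value of $\ell$ is at most $2^{-\ell}e^{4\theta m}\le(\sqrt e/2)^\ell$. So all the brackets are finite, and these values of $\ell$ contribute $O(1)$ to each.

Assume (4)–(6) for now. For small enough $\theta$, (5), (6) and Cauchy–Schwarz give $\langle\mathcal C+\mathcal D\rangle\lesssim\langle\mathcal V+\ell+1\rangle$. Inserting this in (4) gives $-\langle U\rangle\le C\langle\ell+1\rangle$ for all $\theta$ below an absolute constant.

Let $K(\theta)=\log\mathbb Ee^{-\theta U}$. Then $K'=-\langle U\rangle$, and the tilted law has relative entropy $\theta K'-K$. The entropy inequality gives
$$\langle\ell/2\rangle\le\theta K'-K+\log\mathbb Ee^{\ell/2}.$$
Hence $K'\le C_1(1+\theta K'-K)$. For $\theta\le1/(2C_1)$, this forces $K'\le2C_1$ wherever $K\ge0$. As $K(0)=0$, we obtain $K(\theta)\le1$ for an absolute $\theta>0$. Keeping only the term $\ell=0$ proves (1).

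*Step 4: Exchangeability, and the proof of (4).* By the remark on large $\ell$, we only need samples with $n+1\le N\le n+m+2$. For these, $N\le2(n+1)$ and $N-p\le3m$. Put
$$e_i=e^{-\theta D_i},\qquad e_{ik}=e^{-\theta[U(A\setminus\{i,k\})-U(A)]},\qquad\bar e=e^{-\theta\gamma}.$$
All lie in $(0,1]$, and $\bar e\ge3/4$. For bounded $Z$ that is symmetric in the sample, exchangeability gives
$$\mathbb E\big[e^{-\theta U(A_{N-1})}\,\mathbb E_xZ(x;A_{N-1})\big]=\mathbb E\Big[e^{-\theta U(A_N)}\frac1N\sum_ie_iZ(x_i;A_N\setminus i)\Big].\tag{7}$$
The same identity holds for two fresh points and $A_{N-2}$, with weights $e_{ik}$ and an average over ordered pairs. Shifting $\ell$ by one or two changes its prior probability by a factor of two or four.

By (7), $U(A_{N-1})$ transfers to $(n+1)/N$ times $-2\nu\sum_ie_i\psi_i$. Since $|e_i-\bar e|\le\theta|D_i-\gamma|$, identity (3) gives
$$-2\nu\sum_ie_i\psi_i\ \ge\ \bar e\,\mathcal V-\ell-2\theta\sqrt{\mathcal V\mathcal D}\ \ge\ \mathcal V/2-\ell-4\theta^2\mathcal D.$$
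Summing over $\ell$ proves (4).

*Step 5: The proof of (5).* Let $\ell\ge2$ and $\eta_i=|\psi_i|+|e_i-\bar e|$. Treating the cases $u_i\le2\nu$ and $u_i>2\nu$ separately shows that
$$\sum_i(u_i+\nu)\eta_i^2\lesssim\mathcal V+\theta^2\mathcal D.\tag{8}$$
Call $i$ *regular* if $\eta_i\le1/4$. A regular index has $3/5\le u_i/\nu\le5/3$, $e_i\ge1/2$ and $\theta D_i\le1$. By (8), the sum of $u_i+\nu$ over irregular indices is $O(\mathcal V+\theta^2\mathcal D)$.

Define
$$\Phi_{ij}=2\nu\big[\psi_i(A)-\psi_i(A\setminus j)\big]=u_i\int_0^{\rho_{ij}^2}\chi_i(s)\,ds,\qquad\chi_i(s)=\frac{4\nu^2}{(\nu+u_i(1-s))^2}.$$
On $[0,1]$ we always have $0\le\chi_i\le4$. For regular $i$, we also have $\chi_i\ge1/2$, $|\chi_i'|\lesssim1$ and $\chi_i(s)=1+O(\eta_i+s)$. By the definition of $U$,
$$D_j(A)=(n+1)\,\mathbb E_x\Phi_{xj}(A\cup x).\tag{9}$$

For every $i$, $e_i\Phi_{ij}=u_i\rho_{ij}^2\big(\bar e+O(\eta_i+\rho_{ij}^2)\big)$. This stays true if the left side is set to zero for irregular $i$. By (2) and Cauchy–Schwarz,
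$$\Big(\sum_ie_i\Phi_{ij}-\bar e\gamma\Big)^2\lesssim\eta_j^2+\sum_iu_i\rho_{ij}^2(\eta_i^2+\rho_{ij}^2).$$
The left side is bounded, and $\nu\lesssim u_j$ for regular $j$. Therefore
$$\nu\sum_j\Big(\sum_ie_i\Phi_{ij}-\bar e\gamma\Big)^2\lesssim\mathcal W,\tag{10}$$
whether $i$ runs over all indices or only over regular ones.

By (7) and (9), the statistic $\nu\sum_jD_j\psi_j$ of $A_{N-1}$ transfers to $(n+1)/N$ times
$$\nu\sum_{i,j}e_i\Phi_{ij}\,\psi_j(A\setminus i)=\nu\sum_j\psi_j\sum_ie_i\Phi_{ij}-\frac12\sum_{i,j}e_i\Phi_{ij}\Phi_{ji}.$$
By (3), the original statistic is $O(\mathcal V+\ell+\sqrt{\mathcal V\mathcal D})$, evaluated at $A_{N-1}$. By (3) and (10), the first term on the right is $O(\mathcal V+\ell+\sqrt{\mathcal V\mathcal W})$. Keeping only regular pairs, and using (2) and (8), the last sum is at least $c\,\mathcal C-C(\mathcal V+\theta^2\mathcal D)$. Rearranging and summing over $\ell$ proves (5).

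*Step 6: Deleting two observations.* Let $\ell\ge3$. For a fresh point $x$, put
$$\omega=\frac1{1+\nu+\nu x^TGx},\quad z_i=\sqrt{\frac{\nu\omega}{u_i}}\;x^TGx_i,\quad a_i=\frac{z_i^2}{1+z_i^2},\quad b_i=\frac{z_i}{(1+z_i^2)^2}.$$
Then $U=2m-4m\,\mathbb E_x\omega$ and $D_i=4m\,\mathbb E_x[\omega a_i]$. Also $b_i^2\le a_i$ and $\sum_iu_ia_i\le\nu\omega\,x^TGx\le1$.

By the Woodbury formula, deleting $i$ and $k$ replaces $\omega$ by $\omega/(1+\zeta)$, where
$$\zeta=\frac{s-2\rho_{ik}z_iz_k}{1-\rho_{ik}^2},\qquad s=z_i^2+z_k^2.$$
For $|\rho_{ik}|\le1/4$, $\zeta$ is comparable to $s$, and its first two derivatives in $\rho_{ik}$ are $O(s)$. Taylor's theorem and the identity $1+s=(1+z_i^2)(1+z_k^2)(1-a_ia_k)$ give
$$\begin{aligned}\frac\zeta{1+\zeta}&=\frac s{1+s}-\frac{2\rho_{ik}z_iz_k}{(1+s)^2}+O\Big(\frac{\rho_{ik}^2s}{1+s}\Big)\\&=a_i+a_k-2\rho_{ik}b_ib_k+O\big(a_ia_k+\rho_{ik}^2(a_i+a_k)\big).\end{aligned}$$

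For regular $i,k$, set $M_{ik}=4\theta m\,\mathbb E_x[\omega b_ib_k]$ and $J_{ik}=4\theta m\,\mathbb E_x[\omega a_ia_k]$. Both are at most one in absolute value, and $\sum_ku_kJ_{ik}\le\theta D_i\le1$. Integrating the expansion and exponentiating yields
$$e_{ik}=e_ie_k(1+2\rho_{ik}M_{ik})+O(J_{ik}+\rho_{ik}^2).\tag{11}$$
When $|\rho_{ik}|>1/4$, this holds trivially.

It follows that every vector $v$ supported on regular indices satisfies
$$\sum_{i,k}e_{ik}v_iv_k\le\Big(\sum_ie_iv_i\Big)^2+C\sum_i\frac{v_i^2}{u_i}.\tag{12}$$
To bound the term in $M$, note that $R-\mathrm{diag}(u)$ has operator norm at most one. Apply this to the vector $(v_ie_ib_i/\sqrt{u_i})_i$, multiply by $4\theta m\omega$ and integrate over $x$. For the remainder in (11), use $2|v_iv_k|\le v_i^2u_k/u_i+v_k^2u_i/u_k$ and $\sum_ku_k(J_{ik}+\rho_{ik}^2)\le2$.

*Step 7: The proof of (6).* Write $\Phi^k_{ij}=\Phi_{ij}(A\setminus k)$ and $\delta=\gamma/(n+1)$. By (9) and the two-point version of (7), $\mathcal D(A_{N-2})$ transfers to $(n+1)^2/(N(N-1))$ times
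$$\mathcal S=\nu\sum_{i,j,k}e_{ik}(\Phi^k_{ij}-\delta)(\Phi^i_{kj}-\delta).$$
It suffices to prove the pointwise bound $\mathcal S\le C\mathcal W$.

We first record some estimates. Put
$$\kappa_{ij}=\rho_{ij}^2+1/m,\qquad\tau=\rho_{ij}\rho_{jk}\rho_{ki},$$
$$\Pi=\kappa_{ij}\kappa_{jk}+\kappa_{jk}\kappa_{ki}+\kappa_{ki}\kappa_{ij},\qquad\Delta=\eta_i^2+\eta_j^2+\eta_k^2+\kappa_{ij}+\kappa_{jk}+\kappa_{ki}.$$
We have $\sum_iu_i\kappa_{ij}\lesssim1$ and $\sum_{i,j}u_iu_j\kappa_{ij}^2\lesssim\mathcal W$. Use (8) and $\kappa_{ij}\kappa_{jk}\kappa_{ki}\le\kappa_{ki}(\kappa_{ij}^2+\kappa_{jk}^2)$, and sum out one index at a time. This gives
$$\sum_{i,j,k}u_iu_ju_k\,\Pi\Delta\lesssim\mathcal W,\qquad\sum_{i,k}u_iu_k\,\Pi\lesssim1\ \text{ for each }j.\tag{13}$$
Directly from the definitions,
$$\Delta\lesssim1,\qquad|\tau|\kappa_{jk}\le\Pi\sqrt\Delta,\qquad\tau^2+\Pi^2\lesssim\Pi\Delta.\tag{14}$$
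The Schur complement formula gives
$$\Phi^k_{ij}=u_i\int_{\rho_{ik}^2}^{\rho_{ik}^2+\pi}\chi_i(s)\,ds,\qquad\pi=\frac{(\rho_{ij}-\rho_{ik}\rho_{jk})^2}{1-\rho_{jk}^2}\le1-\rho_{ik}^2.\tag{15}$$
Finally, (2) applied to $A\setminus k$ gives $\sum_i\Phi^k_{ij}\le4$.

Let $\delta_i=\delta\,1\{i\text{ regular}\}$, so that $\delta_i\lesssim u_i/m$. Set $\Gamma^k_{ij}=\Phi^k_{ij}-\delta_i$ and $\Gamma_{ij}=\Phi_{ij}-\delta_i$. Then
$$|\Gamma_{ij}|\lesssim u_i\kappa_{ij},\qquad|\Gamma^k_{ij}|\lesssim u_i,\qquad\sum_i|\Gamma^k_{ij}|\lesssim1.$$
Since $N\delta\le2$, replacing the two factors in $\mathcal S$ by $\Gamma^k_{ij}\Gamma^i_{kj}$ costs $O(\nu)$ per irregular index, hence $O(\mathcal W)$ in total.

Call a triple *good* if its three indices are regular and its three correlations are at most $1/4$ in absolute value. Every other triple has $\Delta\ge1/16$. We discard those triples in two groups.

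* Suppose $|\rho_{jk}|>1/4$. Summing over $i$ first, these triples contribute at most $C\nu\sum_{j,k}u_k\rho_{jk}^4$. Regular $j$ contribute $O(\mathcal C)$ to this, and each irregular $j$ contributes $O(\nu)$. The case $|\rho_{ij}|>1/4$ is symmetric.
* Suppose $|\rho_{ij}|,|\rho_{jk}|\le1/4$. By (15), $|\Gamma^k_{ij}|\lesssim u_i(\kappa_{ij}+\kappa_{ik}\kappa_{jk})$, and so $|\Gamma^k_{ij}\Gamma^i_{kj}|\lesssim u_iu_k\Pi$. Apply the second bound in (13) for irregular $j$, and the first for regular $j$. The total is $O(\mathcal W)$.

On good triples, $\pi=\rho_{ij}^2-2\tau+O(\Pi)$ and $\rho_{ik}^2\pi\lesssim\Pi$. Hence (15) and the bounds on $\chi_i$ give
$$\Gamma^k_{ij}=\Gamma_{ij}-2u_i\tau+u_i\,O(\Pi+|\tau|\sqrt\Delta).$$
Multiplying out, and using (13), (14) and the symmetry between $i$ and $k$, we obtain
$$\mathcal S=\nu\sum_{\rm good}e_{ik}\Gamma_{ij}\Gamma_{kj}-4\nu\sum_{\rm good}e_{ik}u_i\tau\,\Gamma_{kj}+O(\mathcal W).\tag{16}$$

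Consider the second sum. By (11), $e_{ik}=\bar e^2+O(\sqrt\Delta+J_{ik})$. The error $\sqrt\Delta$ costs $O(\mathcal W)$ by (13) and (14). So does $J_{ik}$, because $|\tau|\kappa_{jk}\le\kappa_{ij}^2+\kappa_{jk}^2$ and $J$ has $u$-weighted row and column sums at most one.

Now fix regular $j,k$ with $|\rho_{jk}|\le1/4$, and extend the sum to all $i$. The added triples are not good, so their total cost is $O(\mathcal W)$ by (13) and (14). By (2), $|\sum_iu_i\tau|\le\rho_{jk}^2$. The second term of (16) is therefore $O(\mathcal W+\sum_{j,k} u_ju_k\kappa_{jk}^2)=O(\mathcal W)$.

Extend the first sum in (16) to all triples of regular indices, again at cost $O(\mathcal W)$ by (13). Applying (12) for each $j$ bounds it by
$$\nu\sum_{j\text{ regular}}\Big(\sum_{i\text{ regular}}e_i\Gamma_{ij}\Big)^2+C\sum_{i,j}u_iu_j\kappa_{ij}^2.$$
Here $\sum_i\delta_ie_i=\bar e\gamma+O\big((\ell+\sum_i\eta_i)/n\big)$. So (8) and (10) show that the last display is $O(\mathcal W)$. This proves (6), and with it the theorem. ∎

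Combining the theorem with Section 2 gives a conditional and quantitative version of Theorem 1 of Rosset and Tibshirani.

**Corollary 1.** *We always have $B^+(X)\ge0$. For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$\mathrm{ErrR}(X)-\mathrm{ErrS}\ \ge\ V^+(X)\ \ge\ \sigma^2\left(\frac{p(p-1)}{n(n-p+1)}-\frac{C(n+1)\log(6/\alpha)}{(n-p+1)^2}\right).$$

When $p/n\to\gamma_0\in(0,1)$, the right side tends to $\sigma^2\gamma_0^2/(1-\gamma_0)$. This is the limiting excess variance that Rosset and Tibshirani compute for normal covariates. The corollary makes it a lower bound for every covariate distribution and for all but a small fraction of designs.

### 3.2 Optimality of the deviation term

The next result shows that neither the scale nor the exponential tail in Theorem 1 can be improved when $p\le n/2$.

**Theorem 2.** *If $p\le n/2$ and $1\le t\le cp$, there is a mixture $Q$ of two centered normal laws for which*
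$$\mathbb P\big(T\le\mu(1-t/r)\big)\ge e^{-Ct}.$$

*Proof.* Let $k=\lceil C_0t\rceil$, with $C_0$ a large constant. Take $c$ small enough that $k\le p/4$; this also forces $p$ to be large. For a small constant $a>0$, put $q=ak/n$ and
$$Q=(1-q)N(0,I)+qN\big(0,(1+n/p)I\big),\qquad\text{so that}\quad\Sigma=(1+ak/p)I.$$
Exactly $k$ rows come from the second component with probability at least $a^ke^{-2ak}$. Conditional on this event, $X^TX$ has the law of $Z^TZ+(n/p)Z_k^TZ_k$. Here $Z$ is an $n\times p$ standard normal matrix and $Z_k$ consists of its first $k$ rows.

Let $G_0=(Z^TZ)^{-1}$ and $T_0=\mathrm{tr}\,G_0$. We have $\mathbb ET_0=p/(n-p-1)=\mu+O(1/n)$, and Theorem 1 gives $\mathbb E(\mu-T_0)_+\lesssim1/n$. Hence $\mathbb E(T_0-\mu)_+\lesssim1/n$, and $T_0\le\mu+C/n$ with probability at least $3/4$.

The singular values of a $d\times d'$ standard normal matrix, $d\ge d'$, lie within $\sqrt{d'}+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Thus, with probability at least $3/4$,
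$$G_0\succeq\frac{I}{9n},\qquad Z_kZ_k^T\succeq\frac{p}{16}I.$$
On the intersection of these two events, the Woodbury formula gives
$$\mathrm{tr}(X^TX)^{-1}=T_0-\mathrm{tr}\Big[\big(\tfrac pnI+Z_kG_0Z_k^T\big)^{-1}Z_kG_0^2Z_k^T\Big]\le\mu+\frac Cn-\frac{c_1k}n,$$
where $c_1=1/(9\cdot145)$.

Take $a=c_1/8$ and $C_0$ large. Using $\mu\le2p/n$ and $\mu/r\le4/n$, we obtain
$$T\le\mu-\frac{c_1k}{4n}\le\mu-\frac{t\mu}{r}.$$
This occurs with probability at least $a^ke^{-2ak}/2\ge e^{-Ct}$. ∎

Together, Theorems 1 and 2 determine the smallest possible lower quantiles of the conditional variance. For $p\le n/2$ and $e^{-cp}\le\alpha\le c$, the infimum over $Q$ of the $\alpha$-quantile of $T$ is
$$\frac{p-\Theta(\log(1/\alpha))}{n-p+1}.$$

### 3.3 An inequality with explicit constants

We have not computed the constant in Theorem 1. A separate argument gives explicit constants, with deviations on the coarser relative scale $r^{-1/2}$. It uses the Cauchy–Binet identities familiar from volume sampling (Dereziński, Warmuth and Hsu, 2019). The polynomial that appears is a rescaled Laguerre polynomial, which is the expected characteristic polynomial in Marcus, Spielman and Srivastava (2022). Write $(m)_j=m(m+1)\cdots(m+j-1)$.

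**Theorem 3.** *For $t\ge0$,*
$$\mathbb E\,\frac1{\det(I+t\Sigma(X^TX)^{-1})}\le\frac1{\Lambda(t)},\qquad\Lambda(t)=\sum_{j=0}^p\binom pj\frac{t^j}{(m)_j}.$$
*Consequently $\mathbb ET\ge\mu$, and $\mathbb P(T\le(1-\eta)\mu)\le e^{-r\eta^2/2}$ for $\eta\ge0$.*

*Proof.* By a linear change of variables, assume $\Sigma=I$. Let $S_N=\sum_{i\le N}x_ix_i^T$, and let $\mathcal E_j$ be the $j$th elementary symmetric function of the eigenvalues of $S_n^{-1}$. Expanding in principal minors and applying Cauchy–Binet gives
$$Z_k:=\mathbb E\Big[\frac{\det S_{n+k}}{\det S_n}\,\Big|\,X\Big]=\sum_j\binom kj\,j!\,\mathcal E_j,\qquad\sum_{k\ge0}Z_k\frac{t^k}{k!}=e^t\det(I+tS_n^{-1}).$$

Next, average $\det S_n$ over all $n$-subsets of $n+k$ points. Cauchy–Binet and exchangeability give
$$\mathbb E\frac{\det S_n}{\det S_{n+k}}=\frac1{\zeta_k},\qquad\zeta_k=\frac{(n+1)_k}{(m)_k}.$$
By Jensen's inequality, $\mathbb E[1/Z_k]\le1/\zeta_k$.

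With $w_k=t^k/k!$, Cauchy–Schwarz gives
$$\frac{(\sum_kw_k\zeta_k)^2}{\sum_kw_kZ_k}\le\sum_k\frac{w_k\zeta_k^2}{Z_k}.$$
Taking expectations, $\mathbb E[1/\sum_kw_kZ_k]\le1/\sum_kw_k\zeta_k$. Kummer's transformation gives $\sum_kw_k\zeta_k=e^t\Lambda(t)$, which proves the first claim.

The polynomial $\Lambda(t)$ is proportional to $L_p^{(n-p)}(-t)$, so its zeros are negative. Hence $y=\Lambda'/\Lambda$ decreases on $[0,\infty)$ from $y(0)=\mu$. Laguerre's equation reads $t(y'+y^2)+(m+t)y=p$, and so
$$y\ge\mu-\frac{t\mu(1+\mu)}m=\mu-\frac{t\mu^2}r.$$
Since $\det(I+tS_n^{-1})\le e^{tT}$, we conclude that
$$\mathbb Ee^{-tT}\le\exp\big(-t\mu+t^2\mu^2/(2r)\big).$$
Jensen's inequality with $t\downarrow0$ gives the bound on the mean. Markov's inequality with $t=\eta r/\mu$ gives the tail bound. ∎

As $\mu\ge p/n$, this recovers both Mourtada's bound and the inequality $V^+\ge0$. The first inequality in the theorem is an equality when $p=1$ and $x=\pm1$.

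## 4 Discussion

We have shown that the Random-X variance of least squares is at least about $\sigma^2p/(n-p+1)$ for nearly every design, whatever the covariate distribution. For $p\le n/2$ we have also identified the size of the possible shortfall up to constants. Some limits of these results deserve mention.

**One-sidedness.** No distribution-free upper bound is possible. Mixing into $Q$ an extremely rare component of very large norm inflates $\Sigma$ while leaving a typical design unchanged.

**Near interpolation.** Theorem 1 holds for all $n\ge p$, but Theorem 2 covers only $p\le n/2$. We do not know the optimal tail when $n-p=o(n)$.

**Conditioning on the responses.** Our error averages over the training noise. Conditioning on the responses as well introduces further fluctuations, of relative order $r^{-1/2}$ even when covariates and noise are normal. The relative scale $1/r$ is specific to conditioning on the design.
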